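# Secure Multi-Source Multicast with Decoded Keys: The End-to-End Rate Region and a Tight Min-Cut Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *Secure Multi-Source Multicast* (SMSM), $m$ independent sources send messages to common destinations while an eavesdropper reads $w$ links. The standard codes give up $w$ packets of secrecy at every source.

We determine the exact trade-off between rate and secrecy under *full recovery*, meaning that the destinations decode any keys along with the messages. For keyless codes this is no restriction. For outer codes over a given linear network code, with random mixing at the sources, the region is a polytope described by subspace inequalities of Brascamp–Lieb type. This holds for any number of sources and destinations, any $w$ and any finite field. An explicit code approaches every point with zero error and perfect secrecy, and can beat time-sharing of the standard codes by a factor of $m/2$. We also find the exact min-cut condition that guarantees given rates under full recovery, with a converse that allows arbitrary coding at all nodes.

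Without full recovery, outer codes gain at most a factor of $w+1$, and this is tight. With one destination, the gain of linear outer codes vanishes as the field grows. For two-hop networks with one destination and $w=1$, the polytope is the secrecy capacity region among all codes.

## I. Introduction

A single source with min-cut $\rho$ can multicast $\rho-w$ packets in secrecy from an eavesdropper (Eve) who reads $w$ links [2]. Silva and Kschischang reached this rate *end-to-end*, by an outer code that works over any feasible linear network code [3].

Much less is known for several sources. There is an algebraic test for the security of a given code [5], and a description of the region through entropy functions [6]. If every node may generate keys, even one message and one tapped link are as hard as multiple unicast [7]. The case of one message and one key-generating node is solved [8], and weak security against taps on the second hop of a two-hop network is treated in [10]. The parallel problem of end-to-end *error correction* has a complete multi-source solution, in which the sources share the cost of redundancy [9].

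Cohen, Cohen, Médard and Gurewitz [1] studied end-to-end codes for SMSM. They showed that each source can send $k$ messages at the cut-set bound while hiding any $k-w$ of them, a form of *individual security*. To hide all messages, they add $w$ key packets per source. They point out that this may be wasteful, that it has no matching converse, and that the known security conditions do not translate into rates or min-cuts. Their theorem also leaves open how to hide more than $k-w$ messages without keys, and in particular what is possible when $w\ge k$.

### Main Contribution

We answer these questions for codes whose destinations decode any keys that are used. All codes in [1] have this property.

Theorem 1 gives the end-to-end rate region. Each source occupies a fraction $\lambda_s$ of every packet and pays only $w\lambda_s$ for secrecy. The occupied parts overlap in general position, which time-sharing cannot imitate. Theorem 2 gives the best possible guarantee in terms of min-cuts, even among schemes that code nonlinearly inside the network. Theorems 3 and 4 bound the gain from leaving keys undecoded, and identify cases with no gain. We do not characterize SMSM on an arbitrary given network with arbitrary relay operations.

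Our inequalities extend the Brascamp–Lieb subspace conditions [11], also studied as fractional subspace packing [12]. The known link between those conditions and non-commutative rank [13] suggested that codes in general position should attain them. Our explicit code is analyzed with the folded Wronskian, which Guruswami and Kopparty used for subspace designs [14]. Such designs are related to tensor codes and Brascamp–Lieb inequalities in [15]. Using a field extension for universal secrecy follows [3], [4].

Section II gives the model and Section III the results. Section IV constructs the code, and Section V proves the converses. Section VI treats undecoded keys, Section VII gives applications, and Section VIII concludes.

## II. Model and Problem Formulation

The network is finite and acyclic, with sources $\mathcal S=\{1,\dots,m\}$ and destinations $\mathcal D$. Each link carries one *packet*, a row vector in $\mathbb F_q^c$. Entropies are measured in packets. We write $[a]^+=\max(a,0)$ and $x(\mathcal A)=\sum_{s\in\mathcal A}x_s$.

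Source $s$ holds *data* $V_s$, comprising its messages and all its randomness. The $V_s$ are independent. The part to be hidden, $M_s$, is a function of $V_s$.

### A. Source and Network Coding

Fix $n>w\ge1$. An *end-to-end code* maps $V_s$, by any function, to $X_s\in\mathbb F_q^{n\times c}$. The source mixes these rows by a uniformly random invertible matrix $G_s$. The matrices $G=(G_s)$ are independent of each other and of the data. They are drawn after the code is fixed and are public.

A given linear network code delivers to destination $d$
$$Y_d=\sum_s A_{d,s}G_sX_s,\qquad A_{d,s}\in\mathbb F_q^{n_d\times n}.$$
As in [1], [3], Eve observes $Z=\sum_sW_sX_s$ for arbitrary $W_s\in\mathbb F_q^{w\times n}$.

In an *arbitrary scheme*, all nodes use any functions designed for the network, and relays may use private randomness. Then $Y_d$ is the input of $d$, $Z$ is the content of any $w$ links, and $G$ is absent.

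**Definition 1.** A pair $(x,R)$ with $0\le R_s\le x_s$ is *achievable with full recovery* if, for every $\epsilon>0$, there is a code such that:

1. $|H(V_s)-x_s|\le\epsilon$ and $H(M_s)\ge R_s-\epsilon$ for all $s$.
2. $H(V_{\mathcal S}\mid Y_d,G)\le\epsilon$ for all $d$.
3. $I(M_s;Z)\le\epsilon$ for all $s$ and all $Z$.

A vector $R$ is *achievable with message recovery* if the same holds with no condition on $H(V_s)$, and with $M_{\mathcal S}$ in place of $V_{\mathcal S}$ in item 2.

*Remark 1.* For individual security, $V_s$ consists of $k$ messages and there is no key. Hiding any $k_s$ of them corresponds to $(x_s,R_s)=(k,k_s)$. For strong security, $M_s$ comprises all the messages and $x_s-R_s$ is the key rate. Our converses use only Definition 1, while our code hides every subset of the permitted size perfectly.

*Remark 2.* Random mixing is the first step of random linear network coding. It prevents the outer code from depending on the basis in which its packets enter the network. If the network code is itself uncertain, each possible realization can be listed as a further destination.

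## III. Main Results

Let $N_{d,s}$ be the column space of $A_{d,s}$. For a subspace $B\subseteq\mathbb F_q^{n_d}$, put
$$r_{d,s}(B)=\dim\big((N_{d,s}+B)/B\big).$$
Call $\lambda$ *admissible* if $0\le w\lambda_s\le x_s-R_s$ for all $s$. Define
$$\kappa_s(0)=x_s,\qquad \kappa_s(r)=[R_s-\lambda_s(r-w)]^+\quad(r\ge1).$$

### A. The End-to-End Rate Region

**Theorem 1.** *For every $q$ and every linear network code, $(x,R)$ is achievable by end-to-end codes with full recovery if and only if some admissible $\lambda$ satisfies*
$$\sum_s\kappa_s\big(r_{d,s}(B)\big)\le\dim B\qquad\text{for all }d\text{ and all subspaces }B\subseteq\mathbb F_q^{n_d}.\tag{1}$$

*For rational $(x,R)$ in this region, explicit linear codes attain $(\tau x,\tau R)$ with $\tau$ arbitrarily close to $1$. They decode without error for every $G$. Any selection of data symbols, of total size at most $\tau R_s$ from each source $s$, is jointly independent of $Z$.*

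Lowering $x_s$ to $R_s+w\lambda_s$ preserves (1). This gives the region for strong security.

**Corollary 1.** *The strongly secure rates achievable by end-to-end codes with full recovery form the polytope*
$$\mathcal R=\Big\{R\ge0:\ \exists\lambda\ge0\ \ \forall d,B:\ \ \sum_s\big[R_s-\lambda_s(r_{d,s}(B)-w)\big]^+\le\dim B\Big\}.$$

### B. Min-Cuts

Let $\rho$ assign a nonnegative integer to each $\mathcal A\subseteq\mathcal S$, with $\rho(\emptyset)=0$. A network *has min-cuts at least $\rho$* if the min-cut from each $\mathcal A$ to each destination is at least $\rho(\mathcal A)$. Take $n$ larger than $w$ and every $\rho(\mathcal A)$, and put
$$\beta(r)=\max_{\mathcal A\subseteq\mathcal S}\big(\rho(\mathcal A)-r(\mathcal A)\big),\qquad r\in\{0,\dots,n\}^m .$$

**Theorem 2.** *The pair $(x,R)$ is achievable with full recovery, by arbitrary schemes, on every network with min-cuts at least $\rho$ if and only if some admissible $\lambda$ satisfies*
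$$\sum_s\kappa_s(r_s)\le\beta(r)\qquad\text{for all }r\in\{0,\dots,n\}^m.\tag{2}$$
*When (2) holds, the same outer codes work over all linear network codes over $\mathbb F_q$ that satisfy $\dim\sum_{s\in\mathcal A}N_{d,s}\ge\rho(\mathcal A)$ for all $d$ and $\mathcal A$.*

### C. Undecoded Keys

An end-to-end code is *linear* if $V_s$ is uniform on an $\mathbb F_q$-space and $X_s,M_s$ are linear functions of it.

**Theorem 3.** *Consider end-to-end codes with message recovery.*

*(a) If $R$ is achievable, then $R/(w+1)\in\mathcal R$. The factor $w+1$ cannot be reduced, even for two destinations.*

*(b) Suppose there is one destination and $q>2m$. If a linear code meets the recovery and secrecy conditions with parameter $\epsilon$, then*
$$\big([H(M_s)-\eta]^+\big)_s\in\mathcal R,\qquad \eta=2m(n+1)\Big(\epsilon+\frac{2mn}{q}\Big).$$

In a *two-hop network*, source $s$ has one link to each relay in a set $J_s$, and each relay has one link to the single destination.

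**Theorem 4.** *For a two-hop network and $w=1$, the rates achievable by arbitrary schemes with message recovery are exactly $\mathcal R$, where $N_s$ is the coordinate subspace indexed by $J_s$.*

## IV. Code Construction and a Proof of Achievability (Theorems 1 and 2)

The admissible triples $(x,R,\lambda)$ satisfying (1) form a rational polyhedron, so we may assume that the triple is rational. Put $f_s=x_s-\kappa_s$, that is,
$$f_s(0)=0,\qquad f_s(r)=\min\{x_s,\ x_s-R_s+\lambda_s(r-w)\}\quad(r\ge1).$$
By admissibility, $f_s$ is concave and nondecreasing. Also $f_s(w)=x_s-R_s$. Taking $B=0$ in (1) gives $f_s(r)=x_s$ for $r\ge\dim N_{d,s}$. Taking second differences, we obtain rationals $a_{s,t}\ge0$ with
$$f_s(r)=\sum_{t=1}^na_{s,t}\min(r,t),\qquad \kappa_s(r)=\sum_{t=1}^na_{s,t}[t-r]^+,\tag{3}$$
where $a_{s,t}=0$ whenever $t>\dim N_{d,s}$ for some $d$.

We need two lemmas. Part (a) of the first is the folded Wronskian criterion [14].

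**Lemma 1.** *Let $g_1,\dots,g_b$ be linearly independent polynomials of degree less than $Q$ over a field $\mathbb E$.*

*(a) If $\gamma\in\mathbb E^\times$ has order at least $Q$, then $\det\big(g_i(\gamma^{h-1}z)\big)_{i,h=1}^b$ is a nonzero polynomial.*

*(b) If $\theta$ has degree greater than $Q^3$ over $\mathbb E$, and $1\le j_1<\dots<j_b\le Q$, then $\det\big(g_i(\theta^{j_h})\big)_{i,h=1}^b\ne0$.*

*Proof.* After invertible row operations, the $g_i$ are monic with degrees $d_1<\dots<d_b$. In (a), the leading coefficient is the Vandermonde determinant of the distinct elements $\gamma^{d_i}$. In (b), the rearrangement inequality shows that $\det(g_i(y^{j_h}))$ has leading term $y^{\sum_i d_ij_i}$. It is therefore a nonzero polynomial over $\mathbb E$ of degree less than $Q^3$, and $\theta$ is not a root. ∎

**Lemma 2.** *Fix $d$, and let each $\kappa_s$ be convex and nonincreasing. Then $\Phi(B)=\sum_s\kappa_s(r_{d,s}(B))-\dim B$ satisfies*
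$$\Phi(B\cap B')+\Phi(B+B')\ge\Phi(B)+\Phi(B').$$
*Its maximum does not change if $B$ ranges over subspaces of $\mathbb K^{n_d}$, for a finite extension $\mathbb K$ of $\mathbb F_q$.*

*Proof.* Let $j(B)=\dim(N_{d,s}\cap B)$. The $s$-th term of $\Phi$ is a convex nondecreasing function of $j(B)$. We have
$$j(B\cap B')\le\min\{j(B),j(B')\},\qquad j(B+B')\ge j(B)+j(B')-j(B\cap B').$$
Since dimension is modular, the inequality follows, over either field.

The sum of two maximizers is thus a maximizer. Over $\mathbb K$ there is a unique largest one, and it is invariant under $a\mapsto a^q$. Its reduced echelon basis therefore lies over $\mathbb F_q$. ∎

*1) Codebook generation.* Choose a large integer $\ell$ such that every $\ell a_{s,t}$ is an integer. A *piece* is a triple $(s,t,j)$ with $1\le j\le\ell a_{s,t}$. Number the pieces of all sources $p=1,\dots,P$. Set
$$\nu=mn,\qquad L=(\ell+\nu)(\ell+mn^4)+\nu,\qquad Q=L+n(P+1)(\ell+\nu).$$
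Let $\gamma$ have degree greater than $Q^3$ over $\mathbb F_q$, so its order exceeds $Q$. Let $\theta$ have degree greater than $Q^3$ over $\mathbb F_q(\gamma)$. Put $\mathbb K=\mathbb F_q(\gamma,\theta)$ and identify packets with $\mathbb K^L$. The network still operates over $\mathbb F_q$.

Write $u(z)=(1,z,\dots,z^{n-1})^T$. To the piece $p=(s,t,j)$ assign
$$T_p=\operatorname{span}_{\mathbb K}\{u(\gamma^j),\dots,u(\gamma^{j+t-1})\},\qquad \alpha_p=\gamma^{L+p(\ell+\nu)}.$$
The space $T_p$ has dimension $t$. Let $D$ be a matrix with $n$ columns and rank $r$. Applying Lemma 1 to $\min(r,t)$ independent entries of $Du(z)$ gives two facts.

* **(P1)** If $D$ is over $\mathbb F_q$, then $\dim DT_p=\min(r,t)$. This is part (b), applied to $\gamma$ over $\mathbb F_q$.
* **(P2)** If $D$ is over $\mathbb K$, then for fixed $(s,t)$ the same equality holds for all but at most $n^2$ values of $j$. Indeed, the determinant in part (a) has degree less than $n^2$, and the points $\gamma^j$ are distinct.

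*2) Source encoding.* The data $V_s$ is uniform on $\mathbb K^{\ell^2x_s}$. The source finds the polynomial $y_s$ of degree less than $\ell^2x_s$ for which $y_s(\theta^i)$ is the $i$-th data symbol.

It uses the coefficients of $y_s$ as the coordinates, in the bases above, of vectors $v_{p,i}\in T_p$. There is one vector for each of its pieces $p$ and each $0\le i<\ell$. By (3), there are exactly $\ell^2x_s$ such coordinates. It then forms
$$F_s(z)=\sum_{p\text{ of source }s}\ \sum_{i=0}^{\ell-1}\frac{v_{p,i}}{z-\alpha_p\gamma^i},\qquad X_s=\big[F_s(1),F_s(\gamma),\dots,F_s(\gamma^{L-1})\big].$$
The data rate is $\tau x_s$, where $\tau=\ell^2/L\to1$ as $\ell\to\infty$.

### A. Reliability

Fix $d$ and $G$, and write $A_s=A_{d,s}G_s$. The map from the data to $Y_d$ is $\mathbb K$-linear. Suppose that some nonzero data gives $Y_d=0$.

Then $F=\sum_sA_sF_s$ vanishes at $1,\gamma,\dots,\gamma^{L-1}$. Let $B$ be the $\mathbb K$-span of its residues $A_sv_{p,i}$, and let $b=\dim B$. Every piece has $t\le\operatorname{rank}A_s$, so $A_s$ is injective on $T_p$ by (P1). Hence $1\le b\le\nu$.

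Express $F$ in a basis of $B$. Its $b$ coordinates are linearly independent, because the residues span $B$. After clearing their common denominator, of degree $P\ell\le Q$, Lemma 1(a) gives
$$\Delta(z)=\det\big[F(z),F(\gamma z),\dots,F(\gamma^{b-1}z)\big]\not\equiv0.$$

*Zeros.* At $z=\gamma^i$ with $0\le i\le L-b$, all $b$ columns vanish. So $\Delta$ has at least $b(L-b+1)$ zeros, counted with multiplicity.

*Poles.* The possible poles are $\alpha_p\gamma^i$ with $-b<i<\ell$. These sets are disjoint for different $p$ and avoid the zeros above. At a point belonging to $p$, each column has at most a simple pole, with residue in $B\cap A_sT_p$. Put $e_p=\dim(B\cap A_sT_p)$. In a suitable basis of $B$, at most $e_p$ rows have a pole there, so $\Delta$ has a pole of order at most $e_p$.

Since $\Delta$ vanishes at infinity, it has no more finite zeros than poles. Thus
$$b(L-b+1)\le(\ell+\nu)\sum_pe_p.\tag{4}$$

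Apply (P2) to $A_s$ followed by the quotient by $B$, a map of rank $r_{d,s}(B)$. It gives $e_p=[t-r_{d,s}(B)]^+$, with at most $n^2$ exceptions for each $(s,t)$. Each exception has $e_p\le n$. By (3), (1) and Lemma 2,
$$\sum_pe_p\le\ell\sum_s\kappa_s(r_{d,s}(B))+mn^4\le b(\ell+mn^4).$$
Now (4) gives $L-b+1\le L-\nu$, which contradicts $b\le\nu$. So $Y_d$ determines all the data.

### B. Information Leakage at the Eavesdropper

The matrix $W_sX_s$ is a function of the vectors $W_sv_{p,i}$. These form a linear image $\Lambda_sy_s$ of the coefficient vector. The matrix $\Lambda_s$ is over $\mathbb F_q(\gamma)$, and
$$\operatorname{rank}\Lambda_s\le\ell^2\sum_ta_{s,t}\min(w,t)=\ell^2(x_s-R_s).$$
Its kernel therefore contains $\ell^2R_s$ independent polynomials over $\mathbb F_q(\gamma)$, all of degree less than $Q$.

Let $I_s$ be any set of at most $\ell^2R_s$ data positions. By Lemma 1(b), the map $y\mapsto(y(\theta^i))_{i\in I_s}$ sends $\ker\Lambda_s$ onto $\mathbb K^{I_s}$. The selected symbols are thus uniform given $\Lambda_sy_s$. Since the sources are independent, all selections are jointly independent of $(\Lambda_sy_s)_s$, and hence of $Z$. This proves the direct part of Theorem 1.

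### C. Min-Cuts

Suppose that $\dim\sum_{s\in\mathcal A}N_{d,s}\ge\rho(\mathcal A)$ for all $d$ and $\mathcal A$. For every $B$,
$$\rho(\mathcal A)\le\dim B+\sum_{s\in\mathcal A}r_{d,s}(B).$$
So $\beta\big((r_{d,s}(B))_s\big)\le\dim B$, and (2) implies (1). The encoder above does not depend on the $A_{d,s}$, so it serves all these network codes. Rational approximation is done within the polyhedron (2).

Every network with min-cuts at least $\rho$ has such a network code over a large field, by the argument of [16]. For each $(d,\mathcal A)$, routing along $\rho(\mathcal A)$ edge-disjoint paths shows that a minor of that order is a nonzero polynomial in the local coefficients. Choose a point where the product of these minors is nonzero. This proves the direct part of Theorem 2.

## V. Converse (Theorems 1 and 2)

### A. End-to-End Codes

Take a code satisfying Definition 1 with full recovery. Let $h_s(r)$ be the entropy of the first $r$ rows of $G_sX_s$, given $G_s$. The rows are exchangeable and conditioning reduces entropy, so $h_s$ is concave, as in Han's inequality [17]. It is nondecreasing, and $h_s(0)=0$.

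Full recovery gives $H(V_s\mid X_s)\le\epsilon$. Secrecy gives $H(M_s)+H(WX_s)\le H(V_s)+\epsilon$ for every $W$ with $w$ rows. Hence
$$|h_s(n)-x_s|\le2\epsilon,\qquad h_s(w)\le x_s-R_s+3\epsilon.\tag{5}$$

Fix $d$ and $B$, and let $\pi$ be the quotient map by $B$. The matrix $Y_d$ is determined by $\pi Y_d$ and $\dim B$ further packets. The row space of $\pi A_{d,s}G_s$ is uniform among the subspaces of dimension $r_{d,s}(B)$. Therefore
$$\sum_sH(V_s)-\epsilon\le H(Y_d\mid G)\le\dim B+\sum_sh_s\big(r_{d,s}(B)\big).\tag{6}$$

Let $\epsilon\to0$ along a sequence on which each $h_s$ converges to some $f_s$. Put $\lambda_s=f_s(w)-f_s(w-1)\ge0$. By concavity and (5),
$$f_s(r)\le x_s-R_s+\lambda_s(r-w)\qquad(0\le r\le n).$$
At $r=0$, this says that $\lambda$ is admissible. Together with $f_s(0)=0$ and $f_s\le x_s$, it gives $x_s-f_s(r)\ge\kappa_s(r)$ for all $r$. Substituting in (6) yields (1). ∎

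### B. Arbitrary Schemes

We build one network that forces (2). Source $s$ has one link to each of $n$ private relays $u_{s,1},\dots,u_{s,n}$. For every tuple $I=(I_s)_s$ of subsets of $\{1,\dots,n\}$, with sizes $r=(r_s)$, add a hub and a destination. The hub has a link from every relay. The destination has a link from each $u_{s,i}$ with $i\in I_s$, and $\beta(r)$ links from the hub.

The min-cut from $\mathcal A$ to this destination is $\min\{r(\mathcal A)+\beta(r),\,n|\mathcal A|\}$, which is at least $\rho(\mathcal A)$.

Take any scheme with full recovery, and let $X_{s,i}$ be the packet sent to $u_{s,i}$. The direct links into the destination depend only on $(X_{s,I_s})_s$ and on relay randomness. Hence
$$\sum_sH(V_s)-\epsilon\le\beta(r)+\sum_sH(X_{s,I_s}).$$
Let $h_s(r)$ be the average of $H(X_{s,I_s})$ over $|I_s|=r$. A random permutation in place of $G_s$ shows that $h_s$ is concave, and (5) holds as before. Averaging the last display over all tuples with sizes $r$ gives (6), with $\beta(r)$ in place of $\dim B$. The same limit yields (2). ∎

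## VI. Undecoded Keys (Theorems 3 and 4)

### A. The Factor $w+1$

Fix $d$ and $B$, and let $\mathcal A=\{s:r_{d,s}(B)\le w\}$. Given $G$ and the data outside $\mathcal A$, the matrix $\pi Y_d$ depends on at most $w$ combinations from each source in $\mathcal A$. It therefore reveals at most $m\epsilon$ about $M_{\mathcal A}$. The rest of $Y_d$ is $\dim B$ packets, so $R(\mathcal A)\le\dim B$.

Take $R'=\lambda=R/(w+1)$. Then
$$[R'_s-\lambda_s(r-w)]^+=R'_s[w+1-r]^+\le R_s\mathbf 1\{r\le w\},$$
so $R'\in\mathcal R$.

For tightness, let the $N_{1,s}$ be independent subspaces of dimension $w+1$, and let $N_{2,s}=\mathbb F_q^n$ for all $s$. In $\mathcal R$, the choice $B=0$ at destination 1 forces $\lambda_s\ge R_s$. The choice $B=\mathbb F_q^n$ at destination 2 then gives $\sum_sR_s\le n/(w+1)$.

With message recovery, let each source encode a message of rate $R_0$ twice, using single-source codes from Theorem 1 with independent keys.

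* For destination 1, all sources use the same fraction $R_0$ of the packet positions.
* For destination 2, each source has its own fraction $R_0/(n-w)$.

This is secure, and it fits when $R_0+mR_0/(n-w)\le1$. As $m\to\infty$, the sum rate tends to $n-w$. Letting $n\to\infty$ proves Theorem 3(a). ∎

### B. Linear Codes with One Destination

We drop the index $d$ and put $R_s=H(M_s)$. The entropy of a linear function of the data is its rank divided by $c$. We keep this notation over extension fields, where the Shannon inequalities remain valid. Thus $H(U\mid U')$ is the normalized rank of $U$ on $\ker U'$.

*Step 1: generic mixing.* The multiplicity Schwartz–Zippel lemma [18] states that a nonzero polynomial of degree $e$ has average vanishing multiplicity at most $e/q$ over $\mathbb F_q$-points. The corank of a square matrix at a point is at most the multiplicity of its determinant there. So a matrix of linear forms with generic rank $e$ loses on average at most $e/q$ in rank under specialization. It never gains rank.

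Apply this to both terms of $I(M_{\mathcal S};Y)=H(Y)-H(Y\mid M_{\mathcal S})$, and likewise to $I(M_s;WX_s)$. All these terms are at most $mn$. Since $q>2m$, $m$ uniform square matrices are all invertible with probability at least $1/2$. Hence, when the entries of the $G_s$ and of $W$ are independent indeterminates,
$$H(M_{\mathcal S}\mid Y)\le\delta,\qquad I(M_s;WX_s)\le\delta,\qquad \delta=\epsilon+2mn/q.\tag{7}$$
We now work over the resulting function field.

*Step 2: a chain of subspaces.* For $\lambda\ge0$ put
$$\Phi_\lambda(B)=\sum_s[R_s-\lambda_s(r_s(B)-w)]^+-\dim B.$$
Fix a chain $\mathcal B$ of $\mathbb F_q$-subspaces. We find $\lambda\in[0,n]^m$ with $\Phi_\lambda\le\eta$ on $\mathcal B$.

Write $\widehat B$ for the space of matrices with $c$ columns, each in the span of $B$. Let $\mathcal T_s$ be the image of the linear map $\sum_{s'<s}A_{s'}G_{s'}X_{s'}$. Define
$$\sigma_s(B)=\big(\dim(\mathcal T_{s+1}\cap\widehat B)-\dim(\mathcal T_s\cap\widehat B)\big)/c.$$
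These numbers are nonnegative and sum to at most $\dim B$. It suffices to find, for each $s$, a $\lambda_s\in[0,n]$ with
$$\sigma_s(B)\ge R_s-\lambda_s(r_s(B)-w)-2(n+1)\delta\qquad(B\in\mathcal B).\tag{8}$$

Fix $s$ and omit it from the notation. Choose a basis $e_1,\dots,e_\varrho$ of $N$ such that, for each $B\in\mathcal B$,
$$N\cap B=E_{r(B)},\qquad\text{where }E_r=\operatorname{span}\{e_i:i>r\}.$$
Then $AGX=\sum_ie_iU_i$ with $U_i=b_iX$. The entries of the row vectors $b_i$ are algebraically independent over the field generated by the other sources' mixing matrices.

Let $Y^{(r)}$ be $AGX$ modulo $\mathcal T+\widehat E_r$. It is a function of $U_{\le r}$, and also of $Y'=Y^{(\varrho)}$. Put $D(r)=I(M;Y^{(r)})$. By (7), $D(r)\le\delta$ for $r\le w$. Any vector in $\ker Y'$ extends, using the earlier sources, to a vector in $\ker Y$. So $H(M\mid Y')\le\delta$.

For $r=r(B)$, counting dimensions and using $E_r\subseteq B$ gives
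$$\begin{aligned}\sigma(B)&=H(Y')-H\big(AGX\bmod(\mathcal T+\widehat B)\big)\\ &\ge H(Y'\mid Y^{(r)})\\ &\ge R-\delta-D(r)+H(Y'\mid U_{\le r},M).\end{aligned}\tag{9}$$
Set $\lambda=\max_{w<r'\le\varrho}D(r')/(r'-w)$, or $\lambda=0$ if $\varrho\le w$. Then $\lambda\le n$, and (9) gives (8) for $r\ge w$. For $r<w$, it is enough to show that whenever $w<r'\le\varrho$,
$$H(Y'\mid U_{\le r},M)\ge\frac{w-r}{r'-w}D(r')-2n\delta.\tag{10}$$

*Step 3: proof of (10).* Let $J=\{r+1,\dots,r'\}$. For $I\subseteq J$, let $\xi_I$ be $\sum_{i\in I}e_iU_i$ modulo $\mathcal T+\widehat E_{r'}$. Put
$$h=H(\xi_J\mid U_{\le r}),\qquad h'=H(\xi_J\mid U_{\le r},M).$$
Given $U_{\le r}$, the maps $\xi_J$ and $Y^{(r')}$ determine each other. So $h'$ is at most the left side of (10), and $D(r')\le\delta+h-h'$.

Replace $b_i$ by $t_ib_i$ for $i\in J$, with new indeterminates $t_i$. This changes no rank, since the entries stay algebraically independent. On $\ker U_{\le r}$, the matrix $\sum_{i\in J}t_i\xi_{\{i\}}$ has a nonzero minor of order $hc$. This minor contains a monomial $\prod_i t_i^{a_i}$ with $\sum_i a_i=hc$.

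Let $I$ consist of the $w-r$ indices with the largest $a_i$. The total degree of the minor in $(t_i)_{i\in I}$ is at most the rank of $\sum_{i\in I}t_i\xi_{\{i\}}$ on $\ker U_{\le r}$. Therefore
$$\frac{w-r}{r'-r}\,h\le H(\xi_I\mid U_{\le r})\le H(\xi_I\mid U_{\le r},M)+\delta\le h'+\delta.$$
The second inequality is (7) for the $w$ rows $U_{\le r},U_I$. The third holds because setting $t_i=0$ outside $I$ cannot raise a rank.

Substituting $h\ge h'+D(r')-\delta$ gives $(r'-w)h'\ge(w-r)D(r')-2n\delta$. This proves (10).

*Step 4: all subspaces.* The function $\Phi_\lambda(B)$ is convex in $\lambda$, and there are finitely many $B$. By the minimax theorem,
$$\min_{\lambda\in[0,n]^m}\max_B\Phi_\lambda(B)=\max_\mu\min_{\lambda\in[0,n]^m}\mathbb E_{B\sim\mu}\Phi_\lambda(B).$$
Among the optimal distributions $\mu$, choose one that maximizes $\mathbb E(\dim B)^2$. Suppose its support contains incomparable $B,B'$, and move equal mass from them to $B\cap B'$ and $B+B'$. By Lemma 2 the distribution stays optimal, while $\mathbb E(\dim B)^2$ strictly increases.

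So the support is a chain, and by Step 2 the common value is at most $\eta$. Finally, lower each $R_s$ by $\eta$, setting $R_s=\lambda_s=0$ if it would become negative. Each term that stays positive falls by $\eta$, so the result lies in $\mathcal R$. This proves Theorem 3(b). ∎

### C. Two-Hop Networks

If each relay adds its inputs, $N_s$ is the coordinate subspace indexed by $J_s$. Corollary 1 then gives achievability.

For the converse, $\mathcal R$ is closed and convex, and lowering a coordinate keeps a point in it. It suffices to find, for any scheme and any weights $\mu\ge0$, a point $R^*\in\mathcal R$ with $\sum_s\mu_sH(M_s)\le\mu\cdot R^*+O(\epsilon)$.

Order the sources so that $\mu_1\ge\dots\ge\mu_m$, and condition throughout on the relays' randomness. Let $Y_i$ be the output of relay $i$, and define
$$y_{s,i}=I(V_s;Y_i\mid V_{>s}),\qquad\lambda_s=\max_iy_{s,i},\qquad R^*_s=\sum_iy_{s,i}-\lambda_s.$$
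Then $y_{s,i}=0$ for $i\notin J_s$, and $\sum_{s\le j}y_{s,i}=H(Y_i\mid V_{>j})\le1$.

Secrecy of the link from $s$ to relay $i$ gives $I(M_s;Y_i\mid V_{>s})\le\epsilon$. Since the sources are independent,
$$\lambda_s-\epsilon\le\max_iI(V_s;Y_i\mid M_s,V_{>s})\le I(V_s;Y\mid M_{\le s},V_{>s}).$$
Summed over $s\le j$, the right side equals $H(Y\mid M_{\le j},V_{>j})$. Hence, for every $j$,
$$\sum_{s\le j}H(M_s)-\epsilon\le H(Y\mid V_{>j})-H(Y\mid M_{\le j},V_{>j})\le\sum_{s\le j}(R_s^*+\epsilon).$$
Summation by parts gives the weighted inequality.

It remains to check that $R^*\in\mathcal R$. Given $B$, choose a set $\Pi$ of $\dim B$ coordinates onto which $B$ projects injectively. Then $r_s(B)\ge|J_s\setminus\Pi|$, so
$$\big[R^*_s-\lambda_s(r_s(B)-1)\big]^+\le\sum_{i\in\Pi}y_{s,i}.$$
The sum over $s$ is at most $|\Pi|=\dim B$. This proves Theorem 4. ∎

## VII. Applications

### A. Individual Security

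For $R_s=x_s-w$ and $\lambda_s=1$, we have $\kappa_s(r)=[x_s-r]^+$. Condition (1) then reduces to the cut-set bounds $x(\mathcal A)\le\dim\sum_{s\in\mathcal A}N_{d,s}$, for all $d$ and $\mathcal A$. This is the regime of [1]. Theorems 1 and 2, with $(x_s,R_s)=(k,k_s)$, settle all other parameters for keyless codes, including $w\ge k$.

### B. Pairwise Bottlenecks

Take one destination for each pair of sources. At that destination, the two sources of the pair share one $(w+1)$-dimensional space. Every other source has its own independent space of that dimension.

If each active source sends $w$ key packets that must be decoded, only one source can have a positive rate. Time-sharing such codes gives a sum rate of $1$.

Now take $R_s=\lambda_s=1/2$. The inequality in Corollary 1 becomes $\sum_s\dim(N_{d,s}\cap B)\le2\dim B$. It holds because the distinct spaces are independent and each occurs at most twice. The sum rate is $m/2$.

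### C. Equal Min-Cuts with Different Regions

Let $w=1$, with one destination and three distinct planes $N_1,N_2,N_3\subset\mathbb F_q^3$. The dimensions of their sums are the same for every such triple.

For the coordinate planes, $R_s=\lambda_s=1/2$ satisfies Corollary 1, and the sum rate is $3/2$. If the planes share a line, taking $B$ to be that line limits the sum rate to $1$. So (1) cannot be rewritten in terms of these dimensions alone.

### D. Symmetric Min-Cuts

Let $\rho(\mathcal A)=g(|\mathcal A|)$ with $g$ concave and $g(0)=0$, and put $T=\max_{0\le j\le m}(g(j)-wj)$. The largest common strongly secure rate that these min-cuts guarantee is $T/m$, even for arbitrary schemes with undecoded keys.

For achievability, take a maximizing $j$ and time-share over all sets of $j$ sources. Each active source sends data at rate $g(j)/j$, including $w$ key packets. Concavity gives the cut-set bounds.

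For the converse, give each source $w$ direct links to the destination and $T$ links to a common hub. Give the hub $T$ links to the destination. The min-cuts are $T+w|\mathcal A|\ge g(|\mathcal A|)$. The direct links together reveal at most $m\epsilon$ about the messages, so the sum rate is at most $T$.

## VIII. Conclusions

Under full recovery, we determined the end-to-end rate region of SMSM and the exact min-cut guarantee among all schemes. One explicit code approaches both, and treats individual and strong security as two cases of one trade-off.

When keys need not be decoded, the end-to-end region is determined within a factor of $w+1$. Its exact form for several destinations remains open. For one destination and large fields, it remains open whether nonlinear outer codes can exceed $\mathcal R$.
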